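# A Short Proof of the Andersen–Lang Cut Improvement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Andersen and Lang on their algorithm `Improve`. The algorithm is given a set holding at most half the vertex weight of a graph. It returns a cut whose quotient score is within a factor $1/\epsilon$ of the score of every set that overlaps the given one by a normalized margin $\epsilon$ above chance. With integer vertex weights of polynomial total, as in the original paper, it runs in polynomial time. Our proof reads each cut problem solved by the algorithm as minimizing boundary weight plus a multiple of the distance to the given set. The triangle inequality then bounds the score of the output, and the algorithm halts because it never keeps two sets at the same distance. The algorithm, the hypotheses and the constants are unchanged.

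## 1 Introduction

In the minimum quotient cut problem we must split a graph in two so that the weight of the severed edges is small compared with the weight of the lighter side. Since the problem is NP-hard, one often computes a rough partition first and then tries to improve it.

Network flow is well suited to the second step. If a proposed set $A$ holds at most half the vertex weight, its best subset can be computed by parametric flow [8, 9]. The algorithm `Improve` of Andersen and Lang [1] may add vertices to $A$ as well as remove them. Its output competes with every set that meets $A$ in more than the expected proportion.

In this paper we reprove that guarantee, together with the polynomial running time, using a weighted Hamming distance $d$ between vertex sets. The cut associated with a set $X$ in the Andersen–Lang network costs $\partial(X)+\alpha\, d(A,X)$, where $\partial(X)$ is the boundary weight of $X$ and $\alpha$ is a parameter that the algorithm lowers at each step.

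Two observations carry the proof. First, the trivial sets $\emptyset$ and $V$ are equally far from $A$, so one triangle inequality bounds the weight of both sides of the output from below. Second, a minimum cut has the least boundary among the sets at its distance from $A$. That distance therefore determines the next parameter, and no distance can be used twice. The only outside result we need is that minimum $s$–$t$ cuts can be computed in polynomial time [5].

### 1.1 Related Work

The algorithm, the theorem, and the function $D$ used below are due to Andersen and Lang [1]. They show that `Improve` minimizes a relative quotient score, and they bound the number of steps by proving that its denominator decreases. Veldt, Klymko, and Gleich [13, Theorem 2] adapt this monotonicity argument to a more general objective.

Orecchia and Zhu [10] and Veldt, Gleich, and Mahoney [12] analyze local variants. Inequality (3) below corresponds to the flow certificate of [10, Lemma 3.2], and we use it in the same way. That paper finds its parameter by binary search, so it does not analyze the loop of `Improve`. Chen, Orecchia, and Tani [3] extend cut improvement to hypergraphs and compare the two denominators by $\ell_1$–$\ell_\infty$ duality. Our triangle inequality is a metric counterpart of that step. Objectives of the form boundary plus symmetric difference are familiar in image denoising; see Chan and Esedoḡlu [2].

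The loop of `Improve` is an instance of Dinkelbach's method [4], a viewpoint developed by Fountoulakis, Liu, Gleich, and Mahoney [6]. General bounds for this method were given by Radzik [11]. Our count of distances is a form of the standard count of the slopes of a piecewise linear parametric objective. Frank and Murota [7, Section 2.3] describe this count for cardinality denominators and attribute it to Topkis.

### 1.2 Preliminaries

Throughout, $G=(V,E)$ is an undirected graph with nonnegative edge weights, and $\bar X=V\setminus X$. We write $\partial(X)$ for the total weight of the edges between $X$ and $\bar X$. For statements about running time, the edge weights are rationals given in binary.

As in [1], each vertex has a positive integer weight $\pi(v)$, and $\pi(V)$ is polynomially bounded in $|V|$. Vertex weights are extended to sets by summation. The quotient score of a set $X\neq\emptyset,V$ is

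$$Q(X)=\frac{\partial(X)}{\min(\pi(X),\pi(\bar X))}.$$

## 2 The cut improvement theorem

The following is Theorem 2.1 of [1], under the standing assumptions of Section 1.2. It holds however ties between minimum cuts are broken.

**Theorem 2.1.** *Let $A$ be a nonempty set with $\pi(A)\le\pi(\bar A)$. Then* `Improve`$(A)$ *runs in polynomial time, and its output $S$ has the following properties.*

1. *$Q(S)\le Q(C)$ for every nonempty $C\subseteq A$.*
2. *$Q(S)\le Q(C)/\epsilon$ for every nonempty $C\subseteq V$ and every $\epsilon>0$ such that*

$$\frac{\pi(A\cap C)}{\pi(C)}\ \ge\ \frac{\pi(A)}{\pi(V)}+\epsilon\,\frac{\pi(\bar A)}{\pi(V)}. \tag{1}$$

### 2.1 Overview and proof of the main theorem

We define the distance, state one lemma about the algorithm, and deduce the theorem. The algorithm and the proof of the lemma follow in Section 2.2.

**Definition 2.1.** *Let $f=\pi(A)/\pi(\bar A)$. Put $\mu(v)=\pi(v)$ for $v\in A$ and $\mu(v)=f\pi(v)$ for $v\notin A$. For $X,Y\subseteq V$, let*

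$$d(X,Y)=\mu(X\,\triangle\,Y),\qquad D(X)=\pi(A)-d(A,X).$$

Since $0<f\le 1$, we have $0<\mu\le\pi$. The function $d$ is a weighted Hamming distance, hence a metric, and $d(A,\emptyset)=d(A,V)=\pi(A)$. Thus $D(X)$ measures how much closer to $A$ the set $X$ is than either trivial set. Written out,

$$D(X)=\pi(A\cap X)-f\pi(X\setminus A)=(1+f)\,\pi(A\cap X)-f\pi(X), \tag{2}$$

so $D$ is the function called $D_A$ in [1].

**Lemma 2.1.** `Improve`$(A)$ *performs at most $\pi(A)\pi(\bar A)$ iterations and runs in polynomial time. Its output $S$ has $D(S)>0$, and there is an $\alpha\ge0$ such that*

$$\partial(X)\ge\alpha D(X)\quad\text{for all }X\subseteq V,\text{ with equality for }X=S. \tag{3}$$

*Proof of Theorem 2.1.* The running time is part of the lemma. For $Z=\emptyset$ and for $Z=V$, the triangle inequality gives

$$0<D(S)=d(A,Z)-d(A,S)\le d(S,Z)\le\pi(S\,\triangle\,Z).$$

The two right-hand sides are $\pi(S)$ and $\pi(\bar S)$. Hence $Q(S)\le\partial(S)/D(S)=\alpha$.

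Now suppose $C$ satisfies (1). Multiplying (1) by $(1+f)\pi(C)$, where $1+f=\pi(V)/\pi(\bar A)$, gives $(1+f)\pi(A\cap C)\ge(f+\epsilon)\pi(C)$. By (2), this says $D(C)\ge\epsilon\pi(C)$. In particular $C\ne V$, and (3) yields

$$Q(S)\le\alpha\le\frac{\partial(C)}{\epsilon\,\pi(C)}\le\frac{Q(C)}{\epsilon}.$$

This is assertion 2. Assertion 1 is its case $\epsilon=1$, because both sides of (1) then equal $1$ when $C\subseteq A$. ∎

### 2.2 The `Improve` algorithm

For $\alpha\ge0$, the network $G_A(\alpha)$ of [1] consists of $G$, a source $\mathtt s$, and a sink $\mathtt t$. Each vertex $v$ receives one new edge of weight $\alpha\mu(v)$, which goes to $\mathtt s$ if $v\in A$ and to $\mathtt t$ otherwise. The cut with source side $\{\mathtt s\}\cup X$ severs the new edge at $v$ exactly when $v\in A\,\triangle\,X$. Its cost is therefore

$$\partial(X)+\alpha\,d(A,X). \tag{4}$$

In our notation, the algorithm of Andersen and Lang reads as follows.

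> `Improve`$(A)$
>
> **Initialization.** Set $S_0=A$ and $\alpha_0=Q(A)=\partial(A)/D(A)$.
>
> **Main loop.** For $i=0,1,2,\dots$:
>
> 1. Find a minimum $\mathtt s$–$\mathtt t$ cut of $G_A(\alpha_i)$, with source side $\{\mathtt s\}\cup S_{i+1}$.
> 2. Set $\alpha_{i+1}=\partial(S_{i+1})/D(S_{i+1})$ if $D(S_{i+1})>0$, and $\alpha_{i+1}=\infty$ otherwise.
> 3. If $\alpha_{i+1}\ge\alpha_i$, stop and return $S_i$.

Say that $S_i$ is *kept* if iteration $i$ is performed. By the rules of the loop, kept sets have $D(S_i)>0$, and their ratios $\alpha_i=\partial(S_i)/D(S_i)$ strictly decrease.

*Proof of Lemma 2.1.* Each kept set has the least boundary among all sets at its distance from $A$. For $S_0=A$ there is no other such set, and for later sets this follows from minimizing (4). Two kept sets at the same distance would thus have the same $\partial$ and the same $D$, hence the same ratio, which is impossible. Their distances are therefore distinct integer multiples of $1/\pi(\bar A)$ in $[0,\pi(A))$, and there are only $\pi(A)\pi(\bar A)$ such multiples. Each iteration is one minimum cut computation. Its capacities have polynomial bit length, since $\alpha_i$ is computed directly from $S_i$ and the input weights.

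Let the algorithm stop in iteration $i$, and put $S=S_i$, $\alpha=\alpha_i$, and $T=S_{i+1}$. Since $S$ is kept, $D(S)>0$ and $\partial(S)=\alpha D(S)$. The stopping test says that $D(T)\le0$ or $\partial(T)/D(T)\ge\alpha$, and in either case $\partial(T)-\alpha D(T)\ge0$. But $T$ minimizes $\partial-\alpha D$, which differs from (4) by the constant $\alpha\pi(A)$. This proves (3). ∎

The proof of the theorem is now complete. We remark that exchanging the roles of $\partial$ and $d$ gives the other kind of iteration bound found in [1, 13]. For $i\ge1$, a kept set $S_i$ minimizes (4) at the positive parameter $\alpha_{i-1}$. So every kept set, including $A$, is closest to $A$ among the sets with its boundary weight, and kept sets have distinct boundary weights. Comparing with $X=A$ in (4) shows that these weights are at most $\partial(A)$. With integer edge weights there are thus at most $\partial(A)+1$ iterations, for arbitrary positive vertex weights.

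## 3 Comparison with earlier proofs

The original proof is elementary, and the tools used here are standard. The simplification comes from the distance $d$, which lets us drop the monotonicity argument and shorten the remaining estimates.

| Step | Andersen and Lang [1] | This paper |
|---|---|---|
| Termination | Expand the costs of two successive sets, compare three successive parameters, deduce that $D$ decreases, then count its values | Count the distances, none of which can repeat |
| Optimality of the output | Introduce the optimal relative score and show that the loop makes progress until it is attained | Read (3) off the stopping test |
| Weight of the two sides | Estimate each side separately, using $D(S)=-D(\bar S)$ for the complement | Apply the triangle inequality |
| Comparison with $C$ | Treat the two assertions separately, with a multi-line expansion for the second | Multiply (1) by one factor, and take $\epsilon=1$ for assertion 1 |

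The later analyses [10, 3] streamline the second and third steps respectively, for variants of the algorithm, while [13] retains the original argument for the first. To our knowledge, the observation that one metric settles both termination and the weight of the two sides has not appeared before.
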